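# A Non-Convergence Proof for the Particle Swarm Optimiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs that the Particle Swarm Optimiser (PSO) can stagnate rely on degenerate initial states, on swarms of one or two particles, or on unproved modelling assumptions. This paper shows that stagnation survives random initialisation, the standard parameters and any swarm size. The algorithm is the unmodified *gbest* PSO in exact arithmetic, with $0<w<1$ and $1\le c_1=c_2<5(1-w^2)/(3-2w)$. For every dimension $n\ge2$, swarm size $h\ge2$ and $\varepsilon>0$, there is an infinitely differentiable function with a single stationary point on which the global best converges to a non-stationary point with probability at least $1-\varepsilon$. Gradient descent minimises the same function at a linear rate. A second function, arbitrarily $C^1$-close to the Sphere function, defeats every swarm size with positive probability. Both functions are purpose-built and non-convex.

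**Keywords:** Particle swarm optimisation, local convergence, stagnation, counter-example

## 1. Introduction

The particle swarm optimiser (PSO) of Kennedy and Eberhart [7] moves a population of particles through the search space. Each particle is pulled, with random strength, towards the best point it has visited and towards the best point visited by the swarm. A minimal requirement for such a method is that it should not come to rest on a smooth slope.

Van den Bergh and Engelbrecht [2] showed that the PSO can violate this requirement. In their examples the particles coincide, or are confined to a line parallel to an axis. These states have measure zero, and a randomly initialised swarm does not start in one. Their experiments also suggest that stagnation fades as the swarm grows. This leaves open whether the PSO as it is used, with random initialisation, standard parameters and enough particles, is a local optimiser on smooth functions.

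This paper proves that it is not, in any dimension above one. No swarm size secures even a fixed positive probability of success on all smooth functions with a single stationary point. The result plays the role for the PSO that the counter-example of McKinnon [9] plays for the Nelder–Mead method. Since the PSO is stochastic, the counter-example must control a random trajectory for all time.

Section 2 defines the algorithm and Section 3 reviews earlier results. The theorems are stated in Section 4. Section 5 collects facts about single particles, and Section 6 constructs a function of one variable. The behaviour of the swarm on this function is analysed in Section 7. Section 8 treats the remaining dimensions and completes the proofs.

## 2. Particle Swarm Optimisation

A swarm of $h$ particles minimises $f:\mathbb R^n\to\mathbb R$. Particle $i$ has position $\mathbf x_i$, velocity $\mathbf v_i$ and personal best $\mathbf y_i$, and $\hat{\mathbf y}$ is the global best. In each dimension $j$,

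$$v_{ij,t+1}=wv_{ij,t}+\phi_1(y_{ij,t}-x_{ij,t})+\phi_2(\hat y_{j,t}-x_{ij,t}),\tag{1}$$

$$x_{ij,t+1}=x_{ij,t}+v_{ij,t+1}.\tag{2}$$

Here $\phi_1,\phi_2\sim U(0,c)$ are drawn independently for every $i$, $j$ and $t$, so $c_1=c_2=c$. There is no velocity clamping or boundary handling.

A new position is *accepted* as the personal best if it has a strictly smaller value of $f$. Once all particles have moved, $\hat{\mathbf y}$ becomes the best personal best. Its owner is the *leader*, and the other particles are *followers*. The sequence of acceptances and leaders is the *schedule*. Given a schedule, (1) and (2) act linearly on each dimension separately.

The initial positions are independent and uniform on a given box containing the origin in its interior, and $\mathbf y_{i,0}=\mathbf x_{i,0}$. The initial velocities are either all zero, or independent and uniform on another such box. Put $\mathbf x_{i,-1}=\mathbf x_{i,0}-\mathbf v_{i,0}$.

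It is assumed throughout that

$$0<w<1,\qquad 1\le c<\frac{5(1-w^2)}{3-2w}.\tag{3}$$

The standard choice $w=0.7298$, $c=1.49618$ [5] satisfies (3), since the upper bound is then $1.517$. So does Trelea's choice $w=0.6$, $c=1.7$ [15].

## 3. Earlier Convergence Results

Clerc and Kennedy [4] and Trelea [15] analysed deterministic particles with fixed attractors. Poli [10] retained the random coefficients and obtained the order-2 stability region $c<12(1-w^2)/(7-5w)$, which contains (3), together with the limiting variance. The limiting distribution is studied further in [1]. These results do not address the quality of the point found.

Lehre and Witt [8] proved stagnation from non-degenerate states on the one-dimensional Sphere function, for one or two particles. Their two-particle theorem needs unusual parameters, such as $w=0.07$. Schmitt and Wanka [14] proved convergence to local optima in one dimension, for parameters under which the swarm accelerates on a slope. For higher dimensions they modified the algorithm. Convergence theorems for mean-field and regularised models [3, 6] also concern modified dynamics.

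The closest work is that of Schmitt and Wanka [13] and Raß, Schmitt and Wanka [12]. They observed that some dimensions can contract so much faster than others that they cease to influence the schedule. Stagnation is derived from this in [12], under modelling assumptions supported by experiments. That mechanism is the one used below. The contribution here is a function on which it provably operates, for any number of particles.

## 4. Failure of Local Convergence

Call $f$ *regular* if it is infinitely differentiable, has compact sublevel sets and a Lipschitz gradient, has exactly one stationary point $\mathbf x^*$, and satisfies

$$\|\nabla f(\mathbf x)\|^2\ge\mu\,(f(\mathbf x)-f(\mathbf x^*))$$

for some $\mu>0$. On such a function, gradient descent with a small fixed step converges linearly from every starting point [11].

**Theorem 4.1.** *Assume (3). For all $n\ge2$, $h\ge2$ and $\varepsilon>0$ there is a regular $f:\mathbb R^n\to\mathbb R$ such that, with probability at least $1-\varepsilon$, all personal bests converge to one point at which $\nabla f\ne\mathbf 0$.*

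This function depends on $h$, $\varepsilon$ and the initial boxes. If positive probability is enough, one function of the first variable hides the remaining variables from swarms of every size. Write $\mathbf z=(x_2,\dots,x_n)$.

**Theorem 4.2.** *Assume (3). There is an infinitely differentiable $F:\mathbb R\to[0,\infty)$, equal to $x^2$ for $|x|\ge1$, with the following property. Let $n,h\ge2$, let $g:\mathbb R^{n-1}\to\mathbb R$ be locally Lipschitz, and let $O$ be a closed ball in the initial range of $\mathbf z$. Run the PSO on $F(x_1)+g(\mathbf z)$. With positive probability, the $\mathbf z$-components of all particles stay in $O$ forever, and all personal bests converge to one point of $\{0\}\times O$.*

**Corollary 4.3.** *Assume (3), let $n\ge2$, and initialise the positions in $[-1,1]^n$. There are regular functions arbitrarily $C^1$-close to $\|\mathbf x\|^2$ on which, for every $h\ge2$, the global best converges to a non-stationary point with positive probability.*

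The proof runs as follows. When a follower accepts a position after a long wait, it tends to move closer to the leader in every dimension that had no say in the decision. A change of leader can undo this contraction, so the function must force many acceptances for each change of leader.

It does so in stages. A new leader samples ever closer to its own best point, and thereby finds traps too small for the followers to find. While it holds the lead, the followers are guided away from it and back again through many small wells. The other dimensions then shrink faster than the differences in $F$, even though smoothness forces those differences to be very small.

## 5. Particle Trajectories

Sections 5 to 7 concern one dimension. The letter $C$ denotes constants that may depend on $w$, $c$ and $h$, and may change from line to line.

Let $a=1+w-\phi_1-\phi_2$. Its density is triangular, bounded by $1$, and positive on $(w-1,1+w)$.

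### 5.1. Followers

The first lemma restates order-2 stability [10].

**Lemma 5.1.** *There are a positive definite quadratic form $Q$ and a $\theta\in[w^2,1)$ such that $E\,Q(aX-wY,X)\le\theta Q(X,Y)$ for all $X,Y$.*

**Proof:** Put

$$Q_0=X^2-\frac{2w(1+w-c)}{1+w}XY+w^2Y^2,\qquad d=\frac{c\,[12(1-w^2)-c(7-5w)]}{6(1+w)}.$$

The upper bound in (3) is equivalent to $c^2<30d$, so $d>0$. The form $Q_0$ is positive definite because $|1+w-c|<1+w$. From $Ea=1+w-c$ and $\operatorname{Var}a=c^2/6$,

$$E\,Q_0(aX-wY,X)=Q_0(X,Y)-dX^2.$$

Hence $Q=Q_0+dY^2/2$ loses $d(X^2+Y^2)/2$ in expectation. ■

Fix a point $\lambda$ and let $q_t^2=E\,Q(x_t-\lambda,x_{t-1}-\lambda)$. For any particle, Minkowski's inequality gives

$$q_{t+1}\le\sqrt\theta\,q_t+C\,\big\||y_t-\lambda|+|\hat y_t-\lambda|\big\|_2.\tag{4}$$

**Lemma 5.2.** *Let $\xi_t$ be the position of a particle started at rest at $0$, with $y=1$ and $\hat y=0$ held fixed. Then $\lim_tE|\xi_t|^p<1$ for some $p\in(0,1)$.*

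**Proof:** The recursion contracts in mean square, so $\xi_t$ converges in law, with its second moments, to a stationary variable $\xi$. Exchanging $\phi_1$ and $\phi_2$ shows that $\xi$ and $1-\xi$ have the same law.

The recursion for $\xi_t-\frac12$ has additive noise $(\phi_1-\phi_2)/2$. This noise has mean zero and variance $c^2/24$, and is uncorrelated with $a$. Stationarity of $E\,Q_0$ therefore gives $\operatorname{Var}\xi=c^2/(24d)<5/4$.

Now $\log|u-\frac14|\le u-\frac54$ for all $u\ge0$. Consequently

$$2E\log|\xi|=E\log\left|(\xi-\tfrac12)^2-\tfrac14\right|\le\operatorname{Var}\xi-\tfrac54<0.$$

Finally, $(E|\xi|^p-1)/p\to E\log|\xi|$ as $p\downarrow0$. ■

Suppose that $x$ has a unimodal density bounded by $1/u$, and that a set $A$ fills at most a fraction $\sigma$ of every cell of a grid of mesh $\ell$. Summing the maxima of the density over the cells gives

$$P(x\in A)\le\sigma(1+2\ell/u).\tag{5}$$

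For a follower write $\Delta=y-\hat y$. Given the past, its next position has a unimodal density bounded by $2/|\Delta|$. The next lemma, proved in Appendix A, supplies a matching lower bound.

**Lemma 5.3.** *For every $K\ge1$ there are $p_0,\varepsilon_0>0$ such that the following holds for large $N$. Hold $y$ fixed, put $\Delta=y-\hat y_0\ne0$, and let $\hat y_t$ stay within $\varepsilon_0|\Delta|$ of $\hat y_0$. Let $x_0,x_{-1}$ lie within $e^{\sqrt N}|\Delta|$ of $\hat y_0$. Call $t$ ready if the conditional density of $x_{t+1}$ is at least $p_0/|\Delta|$ at all points within $K|\Delta|$ of $\hat y_0$. Then the expected number of ready times $t<N$ is at least $p_0N$.*

### 5.2. The Leader

For the leader put $X_t=x_t-\hat y_t$, $Y_t=x_{t-1}-\hat y_t$ and $S_t=|X_t|+|Y_t|$. Then

$$x_{t+1}-\hat y_t=aX_t-wY_t.$$

If $x_t$ was accepted, then $X_t=0$ and $v_{t+1}=wv_t$. Such a step is *coasting*, and any other step is *random*. A *slide* is an accepted random step together with the accepted coasting steps that immediately follow it. The *continuations* of a random step are the points

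$$x_{t+1}+(w+\dots+w^i)(x_{t+1}-x_t),\qquad i\ge0.$$

Given the past, each has a unimodal density bounded by $1/|X_t|$. All lie within $CS_t$ of $\hat y_t$.

**Lemma 5.4.** *Let $n_t$ count the slides begun by time $t$. Under any non-anticipating acceptance rule, $\theta^{-t}C^{-n_t}Q(X_t,Y_t)$ is a supermartingale.*

**Proof:** Lemma 5.1 applies to each step before the acceptance decision. Accepting a random step multiplies $Q$ by at most a constant. An accepted coasting step takes $(0,Y)$ to $(0,wY)$. ■

The last lemma is also proved in Appendix A.

**Lemma 5.5.** *Suppose that the leader accepts every point of $(\hat y_t,\beta)$. Let $r=\beta-\hat y_0>0$, $S_0>0$ and $k\ge1$.*

*(a) If $X_0\ne0$, a slide begins within $C(k+\log^+(S_0/r))$ steps with probability at least $1-e^{-k}$.*

*(b) If no other points are accepted, the probability that more than $k$ slides ever begin is at most $Ce^{-k/C}$.*

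## 6. The Objective Function

The function has one *stage* for each sufficiently large integer $m$. Stage $m$ uses the parameters

$$k=\lceil\log^2m\rceil,\quad\eta=e^{-k},\quad M=\lceil m^{1.01}\rceil,\quad s=2^{-m},\quad D=2^{m^{0.9}}s,$$

$$\delta=2^{-M},\quad\rho=(m!)^{-12},\quad\zeta=e^{-m^{1.2}},\quad\alpha=e^{-m^{1.6}}.$$

A subscript indicates the stage when necessary. All estimates are for large $m$. The construction involves random choices, which are fixed in Section 8.

### 6.1. Wells and Traps

The *wells* of stage $m$ are the following intervals, where $i$ ranges over the integers.

| Type | Centres | Length |
|---|---|---|
| entrance | $(4i+1)\delta\in[s,2s]$ | $\rho\delta$ |
| outward | $(4i+1)\delta\in(2s,D]$ | $m^{-4}\rho\delta$ |
| inward | $(4i+3)\delta\in[3s,D]$ | $m^{-8}\rho\delta$ |

All centres are odd multiples of $\delta$. Stages $j>m+2m^{0.9}$ lie to the left of $s/2$. For the other $j>m$, centres of stages $m$ and $j$ differ by at least $\delta_j\ge2^{-m/2}\delta$. All wells are therefore disjoint.

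Let $J=16$, $\ell_0=\rho\delta$, and $\ell_j=\ell_0\,m^{-Mk^{6j}}$ for $1\le j\le J$. An entrance well is a *trap of level* $0$. Divide every trap of level $j-1$ into blocks of $m$ cells of length $\ell_j$. In each block choose one cell, independently and uniformly, to be a trap of level $j$.

Traps of level $J$ are called *deep*. They fill exactly a fraction $m^{-16}$ of each entrance well. For a given entrance well, $\Gamma_j$ denotes the grid of mesh $\ell_j$ through its endpoints.

### 6.2. Function Values

A *piece* is a well or trap with its sub-traps removed. Order the pieces of stage $m$ from worst to best as follows.

1. First come the entrance and outward wells, from left to right. Each entrance well is immediately followed by its traps of levels $1,\dots,J-1$, level by level, in uniformly random order within a level.
2. Next come the inward wells, from right to left.
3. Last come the deep traps, in uniformly random order.

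On the $i$-th best piece set

$$F^\circ(x)=\alpha+(2i-x)\,\alpha\zeta.$$

There are at most $e^{m^{1.1}}$ pieces, so these values lie in $(\alpha,2\alpha)$. Values on different pieces differ by at least $\alpha\zeta$, and each piece slopes downwards to the right.

Outside the wells set $F^\circ=B$. Here $B$ is smooth, even and increasing in $|x|$, with $B(x)=\exp(-(\log1/|x|)^{1.4})$ near $0$ and $B(x)=x^2$ for $|x|\ge1$.

Obtain $F$ by smoothing each jump of stage $m$ within distance $\zeta$ of it. To do so, blend $F^\circ$ with its mollification at scale $\zeta/4$, using a smooth cut-off at scale $\zeta$.

Near the wells of stage $m$ one has $\alpha\le F^\circ\le e^{-(m/3)^{1.4}}$. The $r$-th derivative of $F$ there is at most $C_r\zeta^{-r}e^{-(m/3)^{1.4}}$, which tends to zero as $m\to\infty$. All derivatives of $B$ also vanish at $0$. Hence $F$ is infinitely differentiable.

### 6.3. The Target Set

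Let $U=U_m$ consist of the $\zeta_j$-neighbourhoods of the wells of all stages $j\ge m-1$, together with the *core* $\{B\le4\alpha_{m-1}\}$. Outside $U$ one has $F\ge4\alpha_{m-1}$.

The core has length at most $\exp(-m^{8/7}/2)$, which is smaller than every fixed power of $\delta$. Each well of stage $m$ is at distance at least $2^{-m}\delta$ from the other components of $U$.

Suppose that $x$ has a unimodal density bounded by $1/u$. Applying (5) to each stage, and noting that $\rho_{m-1}=m^{12}\rho$, gives

$$P(x\in U)\le\begin{cases}Cm^{12}\rho&\text{if }u\ge\sqrt\delta/2,\\ \sqrt\rho&\text{if }u\ge4^{-m}\delta.\end{cases}\tag{6}$$

## 7. The Swarm in One Dimension

An event is *almost certain* if its failure probability is smaller than every fixed power of $1/m$. Polynomially many such events, with uniform bounds, may be intersected. Note that $\eta$ is smaller than every fixed power of $1/m$.

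Let $T_m$ be the first time that a particle lands within $\zeta_j$ of a well of some stage $j\ge m$. Stage $m$ *opens correctly* if the following hold at time $T_m$.

- **(O1)** Exactly one particle has so landed, at a point $x$ of an entrance well $W$.
- **(O2)** The point $x$ is at least $\eta s$ from $2s$, and at least $\eta\ell_j$ from $\Gamma_j$ for $0\le j\le J$. The particle's velocity $v$ satisfies $x+wv\notin U_m$.
- **(O3)** All current and immediately preceding positions have modulus at most $1/\rho$.
- **(O4)** Every other personal best lies in a deep trap or inward well of stage $m-1$, to the left of $20s$ and outside the smoothed zones.

The random choices of stage $m$ are independent of the positions up to time $T_m$. Probabilities below include these choices.

### 7.1. The Leader Finds a Deep Trap

Count time from $T_m$, and suppose for now that the new leader is never overtaken. Say that it has *settled at level* $j$ if $x_t=\hat y_t$ lies in a trap of level $j$ and

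$$0<\frac{wv_t}{1-w}\le\tfrac12\operatorname{dist}(x_t,\Gamma_j).$$

If the objective is affine and decreasing on that trap, the leader then slides inside it forever.

**Lemma 7.1.** *Given (O1)–(O3), the following is almost certain. The leader settles at level $J$ within $m^2$ steps, having begun at most $k^3$ slides. It never lands in a smoothed zone of $W$ or in another component of $U$. Up to and including the step after settling, $|x_{t+1}-\hat y_t|\ge e^{-m^{1.1}}$.*

**Proof:** Let $F_j$ equal $+\infty$ outside $W$. Inside $W$, let it equal $F^\circ$ with the traps of level above $j$ erased, by extending the affine formula of the surrounding piece. Drive the runs on all the $F_j$ with the same coefficients.

Put $H_j=Mk^{6j+4}$. It is shown by induction that the run on $F_j$ almost certainly settles at level $j$ by time $H_j$. All statements about this run refer to times up to $H_j$.

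*Step 1: No degenerate steps.* Consider a random step, with $u=|X_t|$. By the density bound and (5), each of the following fails with probability at most $C\eta$:

- $|x_{t+1}-\hat y_t|\ge\eta u$ and $|x_{t+1}-x_t|\ge\eta u$;
- a given continuation is at least $\eta\min(u,\ell_j)$ from $\Gamma_j$.

Almost certainly they hold for all random steps and all continuations with $i\le H_j$.

A random step follows either a rejected coasting step, when $Y_t=0$, or a rejected random step, when $|X_t|\ge\eta|Y_t|$. Hence $u\ge\eta S_t/2$, and every step has $S_{t+1}\ge\eta^3S_t$. By (O2), $S_0\ge\eta\ell_0$. It follows that

$$u,\;S_t,\;|x_{t+1}-\hat y_t|\;\ge\;\ell_0e^{-4kH_j}\;\ge\;e^{-m^{1.1}}.\tag{7}$$

*Step 2: A trap of level $j$ is entered.* For $j=0$ this holds at time $0$. For $j\ge1$, the run on $F_{j-1}$ settles by time $H_{j-1}$. By (7), its next $mk$ positions are spaced more than $m\ell_j$ apart, so they lie in different blocks.

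That run is independent of the traps of level $j$. It therefore misses them with probability at most $(1-1/m)^{mk}\le\eta$. The runs on $F_{j-1}$ and $F_j$ agree until such a trap is first entered, so this happens by time $H_{j-1}+mk$.

Let $e_t=\operatorname{dist}(\hat y_t,\Gamma_j)$. The random steps up to the entry have $u\ge\ell_j$. By Step 1, or by (O2) if the entry is at time $0$, one has $e_t\ge\eta\ell_j$ from the entry to the end of that slide.

*Step 3: Few further slides begin.* From now on only points in traps of level $j$ are accepted. Their order is uniformly random, so moving to another trap means finding a record in a random permutation. The number $R$ of records among $N$ terms satisfies $E\,2^R=N+1$. Thus at most $k$ traps are occupied, almost certainly.

Lemma 5.5(b) applies to each stay in a trap. At most $2k^2$ further slides begin, almost certainly. Summed over the levels, this is fewer than $k^3$ slides, and Lemma 5.4 shows that $S_t\le e^{k^3}S_0$, almost certainly.

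*Step 4: The leader settles.* Consider a slide that starts with the step at time $t$. If $CS_t\le e_t/2$, it leaves $\hat y$ at least $e_t/2$ from $\Gamma_j$. Otherwise $u\ge\eta e_t/C$, and Step 1 keeps $\hat y$ at least $\eta^3e_t$ from $\Gamma_j$. Hence $e_t\ge\eta^{7k^2}\ell_j$ throughout. Using (O3),

$$\log^+(S_t/e_t)\le C\log(1/\ell_j).$$

By Lemma 5.5(a), each wait between slides almost certainly lasts at most $C\log(1/\ell_j)$ steps. Within a slide the velocity decays geometrically, so after $C\log(1/\ell_j)$ steps the slide has ended or the leader has settled. The total time is at most

$$H_{j-1}+mk+Ck^2\log(1/\ell_j)<H_j,$$

which completes the induction.

*Step 5: The run on $F_J$ is the run on $F$.* By Step 1 and (7), all positions are more than $\zeta$ from $\Gamma_J$. The first coasting step avoids $U$ by (O2). A continuation of a random step can reach another component of $U$ only if $CS_t\ge2^{-m}\delta$, in which case $u\ge4^{-m}\delta$. By (6), almost certainly none of those with $i\le H_J$ does. ■

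### 7.2. The Followers Complete the Stage

Call a comparison *decisive* if it is between a new position and the same particle's personal best, or between the leader's personal best and another one. These comparisons determine the schedule.

**Proposition 7.2.** *Let $m$ be large in terms of $w$, $c$ and $h$, and let stage $m$ open correctly. With conditional probability at least $1-m^{-2}$ the stage succeeds, in the following sense.*

*(a) Stage $m+1$ opens correctly, and $T_{m+1}-T_m\le m^{13}/\rho$. Until then the leader does not change, and all personal bests lie in $[0,D+\delta]$.*

*(b) The leader behaves as in Lemma 7.1.*

*(c) Every follower accepts at least $m^{0.85}$ positions. Its acceptances are at least $2^m$ steps from each other and from $T_m$.*

*(d) In every decisive comparison the two values differ by at least $e^{-2m^{1.6}}$. The only exception is the leader's final slide, where the difference has at least this size just after settling and is then multiplied by $w$ at each step.*

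**Proof:** A *hit* is a landing of a follower in $U$. Followers accept nothing but hits.

The run is followed until its first departure from the description below, and each kind of departure is bounded in turn. It may thus be assumed that the leader obeys Lemma 7.1, that at most $m^{13}/\rho$ steps have passed, and that

$$|\Delta|\ge\sqrt\delta\quad\text{for every follower.}\tag{8}$$

The motion of $\hat y$ inside $W$ changes $\Delta$ by a relative amount below $\sqrt\delta$, which is absorbed in the estimates.

*Step 1: Irregular events.* By (4) and (O3), $Ex_t^2\le C$ for $t\ge T_m+m^2$. From that time on, all positions almost certainly have modulus at most $1/\rho$.

By (6), the expected number of hits is at most $Cm^{25}$. Any $2^m$ consecutive steps contain a hit with probability at most $C2^mm^{12}\rho$. Almost certainly, therefore, no follower hits within $2^m$ steps of $T_m$ or of its own previous hit. In particular, the leader settles before the first hit. Likewise, no two followers hit simultaneously.

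By the density bound and (5), each of the following has probability at most $Cm^{12}\rho\eta$ per step, and so almost certainly never occurs:

- a hit in the core, in a smoothed zone, or in the well containing the follower's personal best;
- a hit within $\eta|\Delta|$ of $\hat y$;
- a hit in an entrance well of stage $m+1$ that violates the distance conditions in (O2).

A hit in a deep trap of stage $m$ has probability at most $Cm^{-16}\rho$ per step, and $Cm^{-3}$ in total. In its absence no follower overtakes the leader before $T_{m+1}$.

It remains to exclude a hit $x_{t+1}$ for which $x'=x_{t+1}+wv_{t+1}$ is also in $U$. At least $2^m$ steps have passed without an acceptance. By (4), the probability that $x_t$ or $x_{t-1}$ is more than $2^m|\Delta|$ from $\hat y$ is at most $C4^{-m}$. This case contributes at most $C4^{-m}m^{12}\rho$ per step.

Otherwise $x_{t+1}$ and $x'$ lie within $C2^m|\Delta|$ of $\hat y$, where $U$ has measure at most $C2^mm^{12}\rho|\Delta|$. Given the past at time $t-1$, the pair $(x_t,x_{t+1})$ has density at most $4/\Delta^2$, so $(x_{t+1},x')$ has density at most $C/\Delta^2$. This case contributes at most $C4^mm^{24}\rho^2$ per step. Almost certainly neither case occurs.

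*Step 2: Reaching a target.* Divide the time after $T_m+2^m$ into periods of $2^m$ steps. Let $A\subset U$ lie within $5|\Delta|$ of $\hat y$. Until its first hit in a period, a follower moves as in Lemma 5.3.

A period contains a hit with probability $o(1)$. The expected number of ready times before the first hit is thus at least $p_02^m/2$. Summing over these times,

$$P(\text{the first hit of the period lies in }A)\ge\frac{2^m|A|}{C|\Delta|}.\tag{9}$$

This holds conditionally on the past, so counts of such periods obey the usual binomial tail bounds.

*Step 3: The outward phase.* This phase lasts $m^{5.5}/\rho$ steps. A hit in an inward well of stage $m$, or in a later stage, occurs during it with probability at most $Cm^{-2.5}$. Without such a hit, a personal best that has entered stage $m$ moves only to the right.

While $|\Delta|\le D/4$, let $A$ be the part of $[\hat y+2|\Delta|,\hat y+3|\Delta|]$ covered by entrance and outward wells. Then $|A|\ge m^{-4}\rho|\Delta|/C$. A hit in $A$ is accepted, makes $\Delta$ positive and at least doubles $|\Delta|$.

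By (8), $M$ such hits suffice to reach $\Delta>D/4$. The lower bounds (9) sum to at least $m^{1.5}/C$ over the phase. Almost certainly, every follower ends the phase with $\Delta>D/4$.

*Step 4: The inward phase.* This phase lasts $m^{9.5}/\rho$ steps. A hit in a later stage occurs during it with probability at most $Cm^{-2.5}$. A personal best that has entered an inward well moves only to the left.

While $\Delta\ge8s$, let $A$ be the part of $[\hat y+\Delta/4,\hat y+\Delta/2]$ covered by inward wells. Then $|A|\ge m^{-8}\rho\Delta/C$. A hit in $A$ is accepted and at least halves $\Delta$. As before, every follower almost certainly ends the phase in an inward well, with $s/2\le\Delta<8s$.

By Step 1, an acceptance multiplies $|\Delta|$ by at least $\eta$. Each follower has therefore accepted at least $k^{-1}\log(D/32s)>m^{0.85}$ positions.

*Step 5: The waiting phase.* Let $A$ be the union of the entrance wells of stage $m+1$, which lie in $[s/2,s]$. By (9), $A$ is almost certainly hit within $k/\rho_{m+1}$ steps. Any other well of a stage above $m$ is hit in that time with probability at most $Ckm^{-4}$. Together with Step 1, this gives (O1)–(O4) for stage $m+1$.

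*Step 6: Verification of (8).* While a personal best lies in stage $m-1$, (O2) gives $\Delta\ge\eta s/2$. In an inward well of stage $m$, $\Delta\ge s/2$. In the entrance and outward wells a positive $\Delta$ only increases. The one remaining danger is the single time interval during which $-\eta s/2\le\Delta<0$.

During this interval, let $A$ be the part of $[\hat y+|\Delta|/2,\hat y+|\Delta|]$ covered by entrance wells. By (O2), $|A|\ge\rho|\Delta|/C$, and a hit in $A$ ends the interval. Almost certainly, the interval lasts at most $k/\rho$ steps and contains at most $k^2$ hits in stage $m$. Each multiplies $|\Delta|$ by at least $\eta$, so $|\Delta|\ge\eta^{k^2+3}s$. This is far larger than $\sqrt\delta$.

The phases take fewer than $m^{13}/\rho$ steps, and the failure probabilities sum to at most $Cm^{-2.5}$. This proves (a)–(c).

For (d), only the leader compares two points of the same piece, and Lemma 7.1 covers those comparisons. Every other decisive comparison has a gap of at least $\alpha\zeta$. ■

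Once stage $m$ opens correctly, all stages from $m$ onwards therefore succeed with probability at least $1-2/m$.

## 8. Stagnation of the Remaining Dimensions

### 8.1. Contraction

The *reference run* is the $n$-dimensional PSO on the objective $F(x_1)$. Its schedule is independent of the initial data and coefficients of the other dimensions. In one such dimension, let $Z_t$ be the diameter of the set of all $x_{i,t}$, $x_{i,t-1}$ and $y_{i,t}$. By (1) and (2), $Z_{t+1}\le CZ_t$.

**Lemma 8.1.** *Condition on a run of the first dimension in which all stages $m\ge m_0$ succeed. Then*

$$Z_t\le\Xi\,e^{-m^{1.7}}\qquad(T_m\le t\le T_{m+1},\ m\ge m_0).$$

*Here $E[\Xi^p\mid Z_0]\le C'Z_0^p$, where $C'$ may also depend on $m_0$ and $T_{m_0}$.*

**Proof:** Fix a stage and count time from $T_m$. Let $Z$ be the diameter at that time, and condition on the past. For the leader, in the dimension under consideration, put

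$$R=Z+\sum_t\theta^{-t/4}S_t,$$

summing over the stage. Lemma 5.4 gives $\|R\|_2\le C^{k^3}Z$.

The leader's path does not depend on the followers' coefficients. Condition on it, and take its final personal best as the origin. Then $|\hat y_t|+S_t\le CR\theta^{t/4}$.

At time $0$, and at each acceptance of a given follower, put

$$G=|x_t|+|x_{t-1}|+R\theta^{t/4},\qquad V=|y_t|^p+\varepsilon_1G^p.$$

Until the next acceptance, linearity gives $x_{t+i}=y_t\xi_i+E_i$. Here $\xi_i$ is as in Lemma 5.2, and $\|E_i\|_2\le C\theta^{i/4}G$ by (4).

The next acceptance comes at least $2^m$ steps later. Since $p<1$, its value $V'$ satisfies

$$E[V'\mid\text{past}]\le(1+2\varepsilon_1)\big(E|\xi|^p+o(1)\big)|y_t|^p+o(1)\,G^p\le\beta V$$

for a constant $\beta<1$, provided that $\varepsilon_1$ is small and $m$ is large. Between acceptances, $E|x_{t+i}|^p\le CV$. Initially $V\le CR^p$.

Thus $EZ_t^p\le C^{k^3}Z^p$ throughout the stage. At its end, Proposition 7.2(c) gives the stronger bound

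$$C^{k^3}\beta^{m^{0.85}}Z^p\le e^{-m^{0.8}}Z^p.$$

Multiply these bounds over the stages, and recall that stage $m$ has at most $e^{Cm\log m}$ steps. In the original time,

$$E\sum_{t=T_m}^{T_{m+1}}Z_t^p\le C'e^{-m^{1.8}/2}Z_0^p.$$

Multiplying by $e^{pm^{1.7}}$ and summing over $m$ proves the lemma. ■

For each decisive comparison of the reference run, between $(x,\mathbf z)$ and $(x',\mathbf z')$, form the ratio

$$\frac{\|\mathbf z-\mathbf z'\|}{|F(x)-F(x')|},$$

with $0/0=0$. Let $\Lambda$ be the supremum of these ratios. Call the run *good* if all stages from some $m_0$ onwards succeed, and no earlier decisive comparison is a tie between different points.

**Lemma 8.2.** *On a good run, almost surely, $\Lambda<\infty$, the $\mathbf z$-components are bounded, and all personal bests converge to one point $(0,\mathbf z_\infty)$. As the initial diameters of dimensions $2,\dots,n$ tend to zero, $\Lambda$ and the total displacement in $\mathbf z$ tend to zero in probability.*

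**Proof:** The numerator of a ratio is at most a constant times the preceding diameters. Compare Lemma 8.1 with Proposition 7.2(d), and note that $e^{2m^{1.6}-m^{1.7}}$ is bounded. Along a final slide the numerator and denominator are both multiplied by $w$, so the ratio is constant. Only finitely many comparisons precede $T_{m_0}$.

Lemma 8.1 also gives $\sum_tZ_t\le C'(\Xi+Z_0)$. This bounds the displacement and yields a common limit $\mathbf z_\infty$. The first coordinates of the personal bests tend to $0$ by Proposition 7.2(a). ■

The following *transfer principle* is now immediate by induction on time. Suppose that the reference run stays in a set on which $g$ has Lipschitz constant $L$, and that $L\Lambda<1$. Then adding $g(\mathbf z)$ changes no decisive comparison, so the run on $F(x_1)+g(\mathbf z)$ is identical to the reference run.

### 8.2. One Function for All Swarm Sizes

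**Proof of Theorem 4.2:** Consider the following initial states in the first dimension. One particle lies in a deep trap of stage $m$, more than $2\zeta$ from its ends, and is at rest or settled. The others lie in inward wells of stage $m$ inside $[3s,8s]$, outside the smoothed zones, with speeds at most $s$. Under either convention for the initial velocities, these states have positive Lebesgue measure.

Steps 1, 2 and 5 of Proposition 7.2 apply from such a state. The run is therefore good with probability at least $1-2/m$, averaged over the random choices of the later stages.

Draw the initial state uniformly from this set, and let $\pi_m$ be the probability, given $F$, that the run is not good. Since $E\pi_m\le2/m$, Fatou's lemma gives $\liminf\pi_m=0$ for almost every $F$. Fix an $F$ for which this holds for every $h$ and both conventions.

For large $m$ these states lie in the initial boxes, so the randomly initialised run is good with positive probability. Independently, and with positive probability, the $\mathbf z$-components start as close to the centre of $O$ as desired, with velocities as small as desired. Lemma 8.2 and the transfer principle complete the proof. ■

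**Proof of Corollary 4.3:** Let $\chi$ be smooth, supported in $[\frac14,\frac34]$, and equal to $1$ near $\frac12$. For small $\lambda>0$ put

$$f(\mathbf x)=\|\mathbf x\|^2+\chi(x_2)\left(\lambda^2F(x_1/\lambda)-x_1^2\right).$$

The perturbation has $C^1$ norm $O(\lambda)$, has bounded second derivatives, and vanishes for $\|\mathbf x\|<\frac14$. Hence $\|\nabla f\|\ge\|\mathbf x\|$ and $\frac12\|\mathbf x\|^2\le f\le2\|\mathbf x\|^2$, so $f$ is regular.

Where $\chi=1$, one has $f=\lambda^2F(x_1/\lambda)+\|\mathbf z\|^2$. The PSO commutes with affine changes of a single coordinate, and is unaffected by positive rescaling of $f$. Apply Theorem 4.2 with a small ball $O$ around $(\frac12,0,\dots,0)$. ■

### 8.3. Probability Close to One

It remains to lead a typical initial swarm into the first stage. This is done by covering the initial region with very fine noise.

**Proof of Theorem 4.1:** Take $m$ large, and build only the stages from $m$ onwards. Let $b=e^{-m^{1.005}}$. After an affine change of the first coordinate, the initial interval has centre $3s/2$ and length $b$, and the initial speeds are $O(b)$.

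Let $I=[5s/4,7s/4]$. Suppose first that every evaluation at a new point of $I\setminus U$ returns an independent uniform value in $(4\alpha_{m-1},5\alpha_{m-1})$.

*Step 1: The run on pure noise.* Ignore the wells and the boundary of $I$, and consider $2m^{13}/\rho$ steps. The schedule depends only on the noise values. Each particle accepts at the records of its own sequence, so almost certainly there are at most $mk$ acceptances. Condition on such a schedule. Three facts are then almost certain.

(i) *All positions stay within $\sqrt b$ of $3s/2$.* By (4), each acceptance increases the bound on their root mean square distance by at most a constant factor. That distance is therefore $O(C^{mk}b)$, and Chebyshev's inequality applies.

(ii) *Personal bests of different particles stay at least $b^2$ apart.* Reveal the accepted points one at a time, each together with the coasting points that the schedule accepts immediately after it. Let $e$ be the least distance between revealed points of different particles. Initially $e\ge\eta b$, almost certainly.

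Points arising from a follower's step have densities at most $2/e$. For a leader's random step, either $CS_t\le e/2$, or $u\ge\eta e/C$ almost certainly, as in Steps 1 and 4 of Lemma 7.1. In every case $e$ is almost certainly multiplied by at least $\eta^3$. Finally, $\eta^{3mk+1}b\ge b^2$.

(iii) *Neither an initial position nor a step of a leader lands in $U$.* Condition on the coefficients, the initial velocities and the differences of the initial positions. The whole run is then translated by a variable uniform on an interval, whose length is almost certainly at least $\eta b$. By (5), a given position in $I$ is within $e^{-m^{1.5}}$ of $U$ with probability at most $C\rho$.

By Lemma 5.1, from $m^2$ steps after the start or an acceptance until the next acceptance, the leader stays within $e^{-m^{1.5}}$ of $\hat y$. Only polynomially many positions need therefore be checked.

*Step 2: The first stage.* The true run agrees with this one until a follower hits $U$. By (ii), condition (8) holds. Almost certainly there is no hit within $2^{m+1}$ steps of the start or of an acceptance. At all other times the attractors are fixed, and Steps 1 and 2 of Proposition 7.2 apply.

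Use (9), with $A$ the part of $[\hat y,\hat y+|\Delta|]$ covered by entrance wells. With probability $1-o(1)$, the first hit occurs within $k/\rho$ steps and satisfies (O1)–(O3). By (5), it is also at least $\eta b^2$ from all other personal bests.

In place of (O4), the followers now hold noise values. Until it first hits a well, each continues to accept at the records of its own noise sequence. These at most $mk$ prescribed times affect at most $2mk$ periods. Almost certainly each multiplies $|\Delta|$ by at least $\eta$, and the follower stays in $I$ as in (i).

The proof of Proposition 7.2 therefore applies with those periods discarded. Its Step 6 now gives $|\Delta|\ge b^2\eta^{mk+k^2+3}$, which still exceeds $\sqrt\delta$. Stage $m+1$ thus opens correctly with probability $1-o(1)$. The noise plays no further part, so the run is good with probability $1-o(1)$.

*Step 3: A fixed smooth function.* The set $I\setminus U$ is a finite union of intervals. Divide it into cells of length at most $\tau$, and give them independent noise values. Join these values smoothly to $B$ within a fraction $\tau$ of each cell, staying above $4\alpha_{m-1}$.

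Only a bounded number of noise evaluations matter, and each evaluated position has a density. As $\tau\to0$, the probability that two distinct ones share a cell, or that one falls in a smoothed part, tends to zero.

Choose $m$ large and then $\tau$ small. By averaging, some realisation $F_*$ of all the random choices gives a good run with probability at least $1-\varepsilon/2$. By Lemma 8.2 there is an $R$ such that, with probability at least $1-\varepsilon$, the run is good, $\Lambda\le R$, and $\mathbf z$ stays in $[-R,R]^{n-1}$.

*Step 4: Regularity.* Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-R-1]$ and to $1$ on $[-R,\infty)$. Put $\mathbf z^*=(-R-2,0,\dots,0)$ and

$$f(\mathbf x)=x_1^2+\kappa\|\mathbf z-\mathbf z^*\|^2+\chi(x_2)\left(F_*(x_1)-x_1^2+1\right).$$

The last bracket is non-negative, and equals $1$ for $|x_1|\ge1$. So $f$ differs from a positive definite quadratic by a bounded function with bounded derivatives. It equals that quadratic for $x_2\le-R-1$, and $\partial f/\partial x_2\ge2\kappa$ elsewhere. Hence $f$ is regular, and it remains so when the affine change of $x_1$ is undone.

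For $\mathbf z\in[-R,R]^{n-1}$ one has $f=F_*(x_1)+1+\kappa\|\mathbf z-\mathbf z^*\|^2$. For small $\kappa>0$, the transfer principle applies on the event of Step 3. The personal bests then converge to a point at which $\partial f/\partial x_2\ge2\kappa$. ■

## 9. Conclusions

For parameters in region (3), which includes the standard choice, the randomly initialised *gbest* PSO was shown not to be a local optimiser in any dimension above one. For each swarm size it fails with probability arbitrarily close to one on some smooth function with a single stationary point. Adding particles therefore cannot provide a guarantee on this class of functions. A guarantee requires other parameters, further assumptions on the function, or a change to the algorithm such as those in [2, 8, 14].

These are existence theorems. The functions are not convex, their finest features lie far below machine precision, and the probability obtained in Theorem 4.2 is extremely small. The proofs do not decide whether a large swarm with the standard parameters can stagnate on a smooth convex function.

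## References

[1] Andriciuc, A.-I., Popescu, I., Turturean, D.-C.: Non-Gaussianity of the Stagnation Law in Particle Swarm Optimization, arXiv:2607.23381, 2026.

[2] van den Bergh, F., Engelbrecht, A. P.: A Convergence Proof for the Particle Swarm Optimiser, *Fundamenta Informaticae*, **105**(4), 2010, 341–374.

[3] Borghi, G., Huang, H., Kim, D.: Long-time Stability and Convergence of Particle Swarm Optimization, arXiv:2607.24696, 2026.

[4] Clerc, M., Kennedy, J.: The Particle Swarm: Explosion, Stability, and Convergence in a Multidimensional Complex Space, *IEEE Transactions on Evolutionary Computation*, **6**(1), 2002, 58–73.

[5] Eberhart, R. C., Shi, Y.: Comparing Inertia Weights and Constriction Factors in Particle Swarm Optimization, *Proceedings of the IEEE Congress on Evolutionary Computation*, 2000.

[6] Huang, H., Qiu, J., Riedl, K.: On the Global Convergence of Particle Swarm Optimization Methods, arXiv:2201.12460, 2022.

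[7] Kennedy, J., Eberhart, R. C.: Particle Swarm Optimization, *Proceedings of the IEEE International Conference on Neural Networks*, 1995.

[8] Lehre, P. K., Witt, C.: Finite First Hitting Time versus Stochastic Convergence in Particle Swarm Optimisation, arXiv:1105.5540, 2011.

[9] McKinnon, K. I. M.: Convergence of the Nelder–Mead Simplex Method to a Nonstationary Point, *SIAM Journal on Optimization*, **9**(1), 1998, 148–158.

[10] Poli, R.: Mean and Variance of the Sampling Distribution of Particle Swarm Optimizers During Stagnation, *IEEE Transactions on Evolutionary Computation*, **13**(4), 2009, 712–721.

[11] Polyak, B. T.: Gradient Methods for the Minimisation of Functionals, *USSR Computational Mathematics and Mathematical Physics*, **3**(4), 1963, 864–878.

[12] Raß, A., Schmitt, M., Wanka, R.: Explanation of Stagnation at Points that are not Local Optima in Particle Swarm Optimization by Potential Analysis, arXiv:1504.08241, 2015.

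[13] Schmitt, M., Wanka, R.: Particles Prefer Walking Along the Axes: Experimental Insights into the Behavior of a Particle Swarm, arXiv:1303.6145, 2013.

[14] Schmitt, M., Wanka, R.: Particle Swarm Optimization Almost Surely Finds Local Optima, *Theoretical Computer Science*, **561**, 2015, 57–72.

[15] Trelea, I. C.: The Particle Swarm Optimization Algorithm: Convergence Analysis and Parameter Selection, *Information Processing Letters*, **85**(6), 2003, 317–325.

## A. Steering a Single Particle

**Proof of Lemma 5.3:** Normalise so that $\hat y_0=0$ and $y=1$. By (4), at each time $t\ge N/2$ the pair $(x_t,x_{t-1})$ lies in a fixed compact set with probability at least $\frac12$. It suffices to show that, from this set, a ready time occurs within a bounded number of steps with probability bounded below.

First let $\hat y_t\equiv0$, and treat the coefficients as controls. Put $u_t=x_t-\frac12$. Since $c\ge1$, choosing $\phi_1=\phi_2$ realises

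$$u_{t+1}=au_t-wu_{t-1}\quad\text{for any }a\in[w-1,1+w].$$

If $u_t=u_{t-1}=0$, first leave that state with $\phi_1\ne\phi_2$.

The ratio $\varrho=u_{t-1}/u_t$ can now be brought into $[0,1]$. If $u_t=0$, the next ratio is $0$. If $\varrho>1$, the choice $a=0$ makes it negative. If $\varrho<0$, the choice $a=1+w$ puts it in $(0,1]$.

From $\varrho\in[0,1]$, apply $a=w-1$ and then $a=1+w$. The ratio returns to $[0,1]$, and $|u|$ is multiplied by

$$(1+w)(1-w+w\varrho)+w\ge1+w-w^2>1.$$

Thus $|u_t|$ can be made arbitrarily large with $\varrho\in[0,1]$. The support of $x_{t+1}$ then contains $\frac12+u_t[w-1,1]$, and hence $[-K-1,K+1]$.

The law of $x_{t+1}$ is a convolution of two non-degenerate uniform laws. Its density is positive on $[-K,K]$ and depends continuously on the state. A positive lower bound therefore persists under small changes of the initial state, the controls and the $\hat y_t$. A neighbourhood of the controls has positive probability, and compactness makes all the bounds uniform. ■

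**Proof of Lemma 5.5:** Call the dynamics without acceptances *free*. In the free dynamics $S_{t+1}/S_t$ lies between two positive constants.

If $X\ne0$ and $Y/X\ge0$, then any $a<0$ changes the sign of $X$. If $Y/X<0$, then after one step either the sign has changed or $Y/X\ge0$. Hence any four free steps contain two sign changes with probability at least some $p_1>0$.

(a) By Lemma 5.1, after $C(k+\log^+(S_0/r))$ free steps, $S_t$ stays below $r$ forever, except with probability $e^{-k}/2$. Within $Ck$ further steps $X$ is positive, except with the same probability. That position is accepted.

(b) It suffices to show that, from any state with $S>0$, there is a probability bounded below that at most three more slides begin. Below, $r=\beta-\hat y$ denotes the current distance to $\beta$.

Let $\mathcal G$ be the set of states with $X<0\le Y$. From the left of $\hat y$, the particle eventually starts a slide to the right or jumps beyond $\beta$. A slide to the right is infinite or ends beyond $\beta$. From beyond $\beta$, it eventually jumps into $\mathcal G$, or is accepted while moving left and enters $\mathcal G$ at the next step. So $\mathcal G$, or an infinite slide, is reached with at most two new slides. It remains to show that, from $\mathcal G$, the next slide is infinite with probability bounded below.

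Suppose first that $S\le Kr$ for a fixed $K$. A step with $a\in(1,1+w)$ keeps $X<0$ and gives $Y/X\in(0,1]$. Fix $w'\in(\sqrt w,1)$ with $w'+\sqrt w<1+w$.

At each later step the ratio $X_{t+1}/X_t$ can be kept in $[\sqrt w,w']$. This requires $a$ to lie in an interval of fixed length inside $[\sqrt w,w'+\sqrt w]$, which has probability bounded below. After a bounded number of such steps, $S/r$ is as small as desired and $X,Y<0$. A step with $a<0$ now starts a slide to the right of total length at most $CS<r$. This slide is infinite.

Suppose instead that $S>Kr$. A free step lands in $(\hat y,\beta)$ with probability at most $Cr/S$. If $|X|\ge S/C$ this is the density bound, and otherwise $|aX-wY|\ge wS/2$.

By Lemma 5.1, the free dynamics spends a bounded expected time in each dyadic range of $S$. The probability of an acceptance before $S$ falls to $Kr$, or during the next four steps, is therefore at most $C/K$. Those four steps visit $\mathcal G$ with probability at least $p_1$.

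Choose $K$ with $C/K\le p_1/2$. With probability at least $p_1/2$, the particle then reaches $\mathcal G$ with $S\le CKr$ and no acceptance, and the first case applies. ■
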